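# A Short Consistency Proof for Discrete-cISSIM Identification of Stable Minimal Systems under Persistent Periodic Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

You, Huang and Zhang introduced discrete-cISSIM, which identifies a discrete-time MIMO system from noisy samples of a periodic input and its response. This paper gives a short, self-contained proof of their consistency theorem. The plant is stable and minimal, the noises are white Gaussian, the input is persistently exciting, and the observability matrix keeps full column rank when its last block row is removed. The last condition holds whenever the order bound is strict; it is absent from the original statement, which fails without it. With probability one, a singular-value threshold eventually finds the order, and the parameter error is $O(\sqrt{\log N/N})$ up to similarity. All the algebra follows from clearing one denominator. For invertible $A$ and $C$ of full column rank, the noise covariances are also recovered: by least squares in all cases, and by the original semidefinite program when the output disturbance has nonsingular covariance. An example shows that this program can otherwise be inconsistent.

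## 1. Introduction

A consistency proof for subspace identification has two parts. The *statistical part* shows that certain data matrices converge. The *algebraic part* shows that their limits determine the plant.

The algebraic part usually starts from the equation $\mathcal Y=\mathcal OX+\mathcal T\mathcal U$, with a state matrix $X$ and a block Toeplitz matrix $\mathcal T$ [4, 5]. One then proves that $X$ and $\mathcal U$ together have full row rank. This is the rank condition of the fundamental lemma [6]. Its proof in [7] builds $n+1$ kernel vectors and performs two backward substitutions. The proof in [8], following [9], filters the data by the characteristic polynomial and studies a block matrix. Versions for frequency data and for SISO signal generators appear in [10, 11]. The regression for $B$ and $D$ still needs its own uniqueness argument.

The subject of this paper is **discrete-cISSIM** [1], the discrete-time combined invariant-subspace and subspace identification method. Its main theorem [1, Theorem 3] asserts consistency of the order and the system matrices. The proof there uses the invariant subspace theory of [2] and two appendices, and refers to the continuous-time paper [3] for both the almost-sure convergence and the algebra. (Our account of [3] relies on its description in [1].) A companion result [1, Theorem 4] treats the noise covariances by autocovariance least squares [12].

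The **highlights** of the present proof are the following.

- The algebraic part is one short lemma, which settles both the observability range and the regression for $B,D$. It needs no state-input rank condition and no Toeplitz matrix.
- For the system matrices, the statistical part is one Gaussian tail bound. This also gives a rate and an explicit order rule.
- The similarity transformation is written down explicitly, so no perturbation theorem for singular vectors is needed.
- No result of [1–12] is used as a step in the proof.

The ingredients have precedents. Reading left-kernel vectors as polynomials is the viewpoint of [6], and multiplying by the characteristic polynomial is the device of [8, 9]. Uniqueness arguments with rational functions appear in [4] for full frequency-response matrices. The simplification here comes from applying these ideas directly to the matrix whose SVD is computed. The probabilistic and perturbation estimates are standard.

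Read literally, both theorems of [1] need additional hypotheses. We state them where they enter, and show by examples that none can be deleted.

Sections 2–4 give the model and the estimators. Section 5 proves consistency, Section 6 contains the examples, and Section 7 concludes.

**Notations.** The transpose, conjugate transpose and Moore–Penrose inverse of $F$ are $F^\top$, $F^*$ and $F^\dagger$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $j$th largest singular value is $\sigma_j$, taken as zero beyond the matrix size. The operator $\operatorname{col}$ stacks blocks vertically. Finally, $\varepsilon_N=\sqrt{\log N/N}$.

## 2. Problem Formation

For $k\ge0$ and an arbitrary initial state, consider
$$
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k^{\rm m}=Cx_k+Du_k+\nu_k,\qquad u_k^{\rm m}=u_k+\tau_k, \tag{1}
$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k^{\rm m}\in\mathbb R^p$. The noises are mutually independent, centred, white Gaussian sequences. Their covariances $\Sigma_\omega,\Sigma_\nu,\Sigma_\tau$ may be singular.

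Put
$$
G(z)=C(zI-A)^{-1}B+D,\qquad \mathcal O=\operatorname{col}(C,CA,\dots,CA^{\bar n-1}).
$$
The superscripts $\uparrow$ and $\downarrow$ select the first and the last $p(\bar n-1)$ rows. The assumptions are numbered as in [1].

**Assumption 1.** All eigenvalues of $A$ lie in the open unit disc.

**Assumption 2.** The realization is minimal, that is, controllable and observable.

**Assumption 3.** A bound $\bar n\ge n$ is known, and $\operatorname{rank}\mathcal O^\uparrow=n$.

**Assumption 4.** The input is periodic with known period $T$.

The rank condition in Assumption 3 follows from observability when $\bar n>n$. It therefore adds something to [1] only when $\bar n=n$; see Example 1.

The data are $u_k^{\rm m},y_k^{\rm m}$ for $0\le k<N$. As in [1], an incomplete last period is discarded, so $T$ divides $N$.

**Problem 1.** Recover $n$ and, up to similarity, $(A,B,C,D)$ with probability one as $N\to\infty$.

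**Problem 2.** Recover $(\Sigma_\omega,\Sigma_\nu,\Sigma_\tau)$ in the same sense and in the same coordinates.

## 3. Discrete Invariant Subspace Theory

### 3.1. Excitation System

We use complex coordinates, in which the excitation system of [1] is diagonal:
$$
u_k=\sum_{\lambda^T=1}U_\lambda\lambda^k .
$$
The selected frequencies form a set $\Lambda_+$ of $T$th roots of unity in the closed upper half-plane. Let $\Lambda=\Lambda_+\cup\overline{\Lambda_+}$.

### 3.2. Invariant Subspace Equation

By Assumption 1 we may define
$$
X_\lambda=(\lambda I-A)^{-1}BU_\lambda,\qquad Y_\lambda=G(\lambda)U_\lambda .
$$
Then $\lambda X_\lambda=AX_\lambda+BU_\lambda$ and $Y_\lambda=CX_\lambda+DU_\lambda$. Substituting $e_k=x_k-\sum_{\lambda^T=1}X_\lambda\lambda^k$ in (1) gives
$$
e_{k+1}=Ae_k+\omega_k,\qquad y_k^{\rm m}=\sum_{\lambda^T=1}Y_\lambda\lambda^k+r_k,\qquad r_k=Ce_k+\nu_k . \tag{2}
$$
This is the decomposition of [1, Theorem 1], written one frequency at a time.

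The stationary second moments of the disturbance system are
$$
P=\sum_{j\ge0}A^j\Sigma_\omega(A^j)^\top,\qquad R_0=CPC^\top+\Sigma_\nu,\qquad R_\ell=CA^\ell PC^\top\quad(\ell\ge1). \tag{3}
$$

## 4. Identification Algorithms

This section restates the estimators of [1]. Where a formula is undefined, the estimate may be chosen arbitrarily. Under the hypotheses of Section 5, this almost surely happens for only finitely many $N$.

### 4.1. Invariant Subspace Identification

Algorithms 1–3 of [1] are three ways of computing
$$
\hat U_\lambda=\frac1N\sum_{k<N}u_k^{\rm m}\lambda^{-k},\qquad \hat Y_\lambda=\frac1N\sum_{k<N}y_k^{\rm m}\lambda^{-k}. \tag{4}
$$

### 4.2. Subspace Identification

#### 4.2.1. Estimation of A, C and n

Let $\mathcal U$ have the columns $\operatorname{col}(U_\lambda,\lambda U_\lambda,\dots,\lambda^{\bar n-1}U_\lambda)$, $\lambda\in\Lambda$. Form $\mathcal Y,\hat{\mathcal U},\hat{\mathcal Y}$ in the same way, and put
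$$
H=\mathcal Y(I-\mathcal U^\dagger\mathcal U),\qquad \hat H=\hat{\mathcal Y}(I-\hat{\mathcal U}^\dagger\hat{\mathcal U}).
$$

The rank tolerance is left adjustable in [1]. Take any $\theta_N\to0$ with $\theta_N/\varepsilon_N\to\infty$, for example $N^{-1/4}$. Let $\hat n$ be the number of singular values of $\hat H$ exceeding $\theta_N$.

Let the columns of $\hat{\mathcal O}$ be any real basis of the corresponding left singular subspace. Such a basis exists because conjugation only permutes the columns of $\hat H$, so that $\hat H\hat H^*$ is real. Set
$$
\hat C=\text{the first $p$ rows of }\hat{\mathcal O},\qquad \hat A=(\hat{\mathcal O}^\uparrow)^\dagger\hat{\mathcal O}^\downarrow . \tag{5}
$$

**Remark 1 (real coordinates).** This is Algorithm 4 of [1]. The sine-cosine data matrices used there equal ours multiplied by $\sqrt2$ and, on the right, by a fixed unitary matrix. Once $\hat{\mathcal U}$ has full row rank, the QR block used there has the same left singular vectors as $\hat H$, and the same nonzero singular values up to that factor. A different normalization at $\lambda=\pm1$ multiplies the input and output coefficients by a common nonzero constant, which does not affect the proof of Theorem 1.

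#### 4.2.2. Estimation of B and D

Let $\Gamma$ be either $\Lambda_+$ or $\Lambda$. Define $(\hat B,\hat D)$ by minimizing
$$
\sum_{\lambda\in\Gamma}\big\|\hat Y_\lambda-\big(\hat C(\lambda I-\hat A)^{-1}B'+D'\big)\hat U_\lambda\big\|^2 \tag{6}
$$
over complex matrices $B',D'$. Algorithm 5 of [1] uses $\Gamma=\Lambda_+$. Taking real parts afterwards preserves every conclusion below.

#### 4.2.3. Persistent-excitation Condition

**Assumption 5.** The vectors $U_\lambda\otimes(1,\lambda,\dots,\lambda^{n+\bar n-1})^\top$, $\lambda\in\Gamma$, span $\mathbb C^{m(n+\bar n)}$.

This is the Khatri–Rao rank condition of [1]. The two choices of $\Gamma$ cover it with and without the conjugate frequencies. Equivalently, for every $1\times m$ polynomial row $q$,
$$
\deg q<n+\bar n\quad\text{and}\quad q(\lambda)U_\lambda=0\ \ (\lambda\in\Gamma)\qquad\Longrightarrow\qquad q=0. \tag{7}
$$

### 4.3. Covariance Estimation

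**Assumption 6.** All $T$ frequencies are used in forming the residuals
$$
\hat r_k=y_k^{\rm m}-\sum_{\lambda^T=1}\hat Y_\lambda\lambda^k,\qquad \hat\tau_k=u_k^{\rm m}-\sum_{\lambda^T=1}\hat U_\lambda\lambda^k .
$$

Put
$$
\hat R_\ell=\frac1{N-\ell}\sum_{k<N-\ell}\hat r_{k+\ell}\hat r_k^\top,\qquad \hat\Sigma_\tau=\frac1N\sum_{k<N}\hat\tau_k\hat\tau_k^\top .
$$
The FFT version [1, Algorithm 6] extends the first sum to all $k<N$, with indices modulo $N$. Both versions are covered below.

Let $\hat P$ minimize
$$
\Phi(Q)=\sum_{\ell=1}^{M-1}\big\|\hat C\hat A^\ell Q\hat C^\top-\hat R_\ell\big\|_F^2 . \tag{8}
$$
The *least-squares version* minimizes over all real square matrices $Q$. The *semidefinite program* (SDP) [1, Algorithm 7] imposes
$$
Q\succeq0,\qquad Q-\hat AQ\hat A^\top\succeq0,\qquad \hat R_0-\hat CQ\hat C^\top\succeq0. \tag{9}
$$
In both cases, set $\hat\Sigma_\omega=\hat P-\hat A\hat P\hat A^\top$ and $\hat\Sigma_\nu=\hat R_0-\hat C\hat P\hat C^\top$.

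**Assumption 7.** $\det A\ne0$ and $\operatorname{rank}C=n$.

**Assumption 8.** The number of lags $M$, which may depend on $N$, satisfies $2\le M\le N$.

Assumption 8 is weaker than its counterpart in [1]. Assumption 7 is discussed in [1] but is not listed in its Theorem 4.

## 5. Consistency Analysis

### 5.1. Consistency of System Parameters Estimation

**Lemma 1.** Under Assumptions 1 and 4, with probability one, $\hat U_\lambda-U_\lambda=O(\varepsilon_N)$ and $\hat Y_\lambda-Y_\lambda=O(\varepsilon_N)$ for every $T$th root of unity $\lambda$.

*Proof.* See Appendix A. ∎

The next lemma is the whole algebraic part.

**Lemma 2.** Under Assumptions 1, 2, 4 and 5:

(a) $H$ and $\mathcal O$ have the same complex column space;

(b) the linear map $(B',D')\mapsto\big((C(\lambda I-A)^{-1}B'+D')U_\lambda\big)_{\lambda\in\Gamma}$ is injective.

*Proof.* Let $\chi(z)=\det(zI-A)$.

(a) Identify a block row $a=(a_0,\dots,a_{\bar n-1})$ with the polynomial row $a(z)=\sum_ja_jz^j$. The equation $aH=0$ means that $a\mathcal Y=b\mathcal U$ for some block row $b$. Therefore
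$$
\begin{aligned}
aH=0&\iff \big(a(\lambda)G(\lambda)-b(\lambda)\big)U_\lambda=0\text{ on $\Lambda$, for some $b$ with }\deg b<\bar n\\
&\iff a(z)G(z)\text{ is a polynomial}\\
&\iff a\mathcal OA^kB=0\text{ for all }k\ge0\\
&\iff a\mathcal O=0 .
\end{aligned}
$$
In the second equivalence, the forward direction is (7) applied to $q=\chi\,(aG-b)$. For the converse take $b=aG$, whose degree is below $\bar n$ because $G$ is proper. The third holds because $a\mathcal OA^kB$ is the coefficient of $z^{-k-1}$ in the expansion of $aG$ at infinity. The fourth is controllability. Equal left kernels give equal column spaces.

(b) Let $(B',D')$ lie in the kernel, and put $F(z)=C(zI-A)^{-1}B'+D'$. Applying (7) to each row of $\chi F$ gives $F=0$. Hence $D'=0$ and $CA^kB'=0$ for all $k$, so $B'=0$ by observability. ∎

**Theorem 1.** Under Assumptions 1–5, the estimator (4)–(6) solves Problem 1. More precisely, with probability one and for all large $N$, we have $\hat n=n$, the real matrix $J=\hat{\mathcal O}^\dagger\mathcal O$ is invertible, and
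$$
\big(J^{-1}\hat AJ,\ J^{-1}\hat B,\ \hat CJ,\ \hat D\big)=(A,B,C,D)+O(\varepsilon_N).
$$

*Proof.* Fix an outcome for which Lemma 1 holds. We use the fact that $F\mapsto F^\dagger$ is smooth near any matrix of full rank, where it equals $(F^*F)^{-1}F^*$ or $F^*(FF^*)^{-1}$.

*The order.* By (7), $\mathcal U$ has full row rank, so $\delta:=\|\hat H-H\|=O(\varepsilon_N)$. By Lemma 2(a), $H$ has rank $n$. Weyl's inequality $|\sigma_j(\hat H)-\sigma_j(H)|\le\delta$ gives, for large $N$,
$$
\sigma_{n+1}(\hat H)\le\delta<\theta_N<\sigma_n(\hat H).
$$
Thus $\hat n=n$.

*The basis.* The matrix $\Pi=\hat{\mathcal O}\hat{\mathcal O}^\dagger$ projects onto the $n$ leading left singular vectors of $\hat H$. Hence $\|(I-\Pi)H\|\le\sigma_{n+1}(\hat H)+\delta\le2\delta$. Lemma 2(a) gives $\mathcal O=HH^\dagger\mathcal O$, so
$$
\|\mathcal O-\hat{\mathcal O}J\|=\|(I-\Pi)HH^\dagger\mathcal O\|\le2\delta\,\|H^\dagger\mathcal O\| .
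$$
By Assumption 3, $\hat{\mathcal O}^\uparrow J$ eventually has rank $n$, and so do $J$ and $\hat{\mathcal O}^\uparrow$. Replacing $\hat{\mathcal O}$ by $\hat{\mathcal O}J$ then changes (5) and (6) exactly by the similarity in the statement. We may therefore assume $\hat{\mathcal O}=\mathcal O+O(\varepsilon_N)$.

*The matrices.* Since $(\mathcal O^\uparrow)^\dagger\mathcal O^\downarrow=A$, equation (5) gives $(\hat A,\hat C)=(A,C)+O(\varepsilon_N)$. The coefficient matrix and the right-hand side of the regression (6) are now within $O(\varepsilon_N)$ of their true values. The true regression has the exact solution $(B,D)$, and it has full column rank by Lemma 2(b). Hence $(\hat B,\hat D)=(B,D)+O(\varepsilon_N)$. ∎

The same proof applies if $n$ is known, or if $\theta_N$ is replaced by a fixed tolerance in $(0,\sigma_n(H))$.

### 5.2. Consistency of Covariance Matrix Estimation

**Lemma 3.** Under Assumptions 1, 4 and 6, with probability one, $\hat\Sigma_\tau\to\Sigma_\tau$ and $\hat R_\ell\to R_\ell$ for each fixed $\ell$. Moreover, $\|\hat R_\ell\|_F\le(\ell+1)\operatorname{tr}\hat R_0$ for all $\ell<N$.

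*Proof.* See Appendix B. ∎

**Theorem 2.** Under Assumptions 1–8, the least-squares version solves Problem 2: with probability one,
$$
\big(J^{-1}\hat\Sigma_\omega J^{-\top},\ \hat\Sigma_\nu,\ \hat\Sigma_\tau\big)\to(\Sigma_\omega,\Sigma_\nu,\Sigma_\tau).
$$
The same holds for the SDP if $R_0\succ0$, in particular if $\Sigma_\nu\succ0$.

*Proof.* The substitution $Q\mapsto J^{-1}QJ^{-\top}$ carries (8) and (9) into the coordinates of Theorem 1. So assume $\hat A\to A$ and $\hat C\to C$. By (3) and Lemma 3, it suffices to prove $\hat P\to P$.

In a suitable norm $A$ is a strict contraction. Thus there are $c$ and $\rho<1$ with $\|\hat A^\ell\|\le c\rho^\ell$ for all $\ell$ and all large $N$. Define $\mathcal M(Q)=(\hat C\hat A^\ell Q\hat C^\top)_{1\le\ell<M}$. There are constants $\kappa,\kappa'>0$ such that, for large $N$,
$$
\kappa\|Q\|_F\le\|\mathcal M(Q)\|_F\le\kappa'\|Q\|_F . \tag{10}
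$$
The lower bound comes from the term $\ell=1$, because $CA$ and $C$ have full column rank.

*Least squares.* The unconstrained minimizer $\tilde P$ satisfies the normal equation
$$
\mathcal M^*\mathcal M(\tilde P-P)=\sum_{\ell=1}^{M-1}(\hat C\hat A^\ell)^\top\big(\hat R_\ell-\hat C\hat A^\ell P\hat C^\top\big)\hat C .
$$
By Lemma 3, each term tends to zero and is bounded by a constant times $(\ell+1)\rho^\ell$. Dominated convergence and (10) give $\tilde P\to P$.

*The SDP.* Its feasible set is closed and contains $0$, and $\Phi(Q)=\Phi(\tilde P)+\|\mathcal M(Q-\tilde P)\|_F^2$. By (10), a minimizer $\hat P$ exists and satisfies
$$
\|\hat P-\tilde P\|_F\le(\kappa'/\kappa)\,\|Q-\tilde P\|_F\qquad\text{for every feasible }Q .
$$
It remains to find feasible matrices tending to $P$. The matrices $Q_N=\sum_{j\ge0}\hat A^j\Sigma_\omega(\hat A^j)^\top$ tend to $P$ and satisfy the first two constraints in (9). Since $R_0\succ0$ and $CPC^\top\preceq R_0$,
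$$
t_N=\max\big\{1,\ \|\hat R_0^{-1/2}\hat CQ_N\hat C^\top\hat R_0^{-1/2}\|\big\}\to1 .
$$
Then $Q_N/t_N$ satisfies all three constraints and tends to $P$. ∎

**Remark 2 (singular $R_0$).** Positive semidefinite estimates remain available without $R_0\succ0$. Drop the third constraint in (9). Then $Q_N$ itself is feasible, so the proof applies. Finally, replace the negative eigenvalues of $\hat\Sigma_\nu$ by zero. This operation is continuous and fixes $\Sigma_\nu$.

## 6. Examples

**Example 1 (the rank condition in Assumption 3).** Let $p=1$, $\bar n=n$, and let $A$ be invertible. Then $\hat{\mathcal O}^\uparrow$ has $n-1$ rows, so $\operatorname{rank}\hat A<n$ for any data. No sequence of matrices similar to $\hat A$ can converge to $A$.

For general $p$, suppose $\operatorname{rank}\mathcal O^\uparrow<n$. By Lemma 2(a), exact steady-state data again give $\operatorname{rank}\hat A<n$. Thus, for invertible $A$, the rank condition is necessary even without noise.

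**Example 2 (Assumption 7).** Let $A=D=0$ and $B=C=1$. Let $x_0$ be centred Gaussian with variance $\Sigma_\omega$, independent of the noises. The output noise is white with variance $\Sigma_\omega+\Sigma_\nu$. The law of the data depends on these two variances only through their sum, so no estimator can recover both.

**Example 3 (the SDP with singular $R_0$).** Take
$$
A=\tfrac12,\quad B=1,\quad C=\begin{bmatrix}1\\0\end{bmatrix},\quad D=\begin{bmatrix}0\\1\end{bmatrix},\quad \Sigma_\omega=\Sigma_\tau=1,\quad \Sigma_\nu=0 .
$$
Let $\bar n=M=2$, let $u$ be the unit impulse train of period $7$, and select all frequencies. Every $U_\lambda$ equals $1/7$, and Assumptions 1–8 hold for either choice of $\Gamma$. By Theorem 1 we may work on the event $\hat n=1$, whose probability tends to one.

The second output equals $u_k$ exactly, so its residual vanishes and $(\hat R_0)_{22}=0$. The constraints (9) therefore force $\hat P=0$ whenever the second entry $\hat C_2$ is nonzero.

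Let $\hat v$ be a leading unit right singular vector of $\hat H$. Then $\hat{\mathcal U}\hat v=0$, and $\hat{\mathcal O}$ is a nonzero multiple of $\hat{\mathcal Y}\hat v$. So $\hat C_2$ is a nonzero multiple of
$$
\sqrt N\sum_\lambda U_\lambda\hat v_\lambda=\gamma_N\hat v,\qquad\text{where }\gamma_N=\sqrt N\,(U_\lambda-\hat U_\lambda)_{\lambda\in\Lambda}.
$$
The row $\gamma_N$ has a centred Gaussian law that does not depend on $N$, with $\mathbb E\,\gamma_N^*\gamma_N=I$. Since $\hat H\to H$ and $H$ has rank one, phases can be chosen so that $\hat v$ tends to a deterministic unit vector. Hence $\gamma_N\hat v$ converges in law to a centred Gaussian variable of mean square one, which has no atom at zero.

It follows that $\Pr(\hat C_2=0)\to0$. The SDP thus returns $\hat\Sigma_\omega=0$ with probability tending to one, although $\Sigma_\omega=1$.

## 7. Conclusion

Under Assumptions 1–5, consistency of discrete-cISSIM follows from a Gaussian tail bound, the polynomial form (7) of persistent excitation, and smoothness of full-rank least squares. The proof also yields an order rule and an almost-sure rate. Under Assumptions 1–8, least squares recovers the noise covariances. The original SDP does so when $R_0\succ0$, and Remark 2 gives a variant that needs no such condition.

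## Appendix A. Proof of Lemma 1

Distinct $T$th roots of unity are orthogonal over whole periods. By (2) and (4),
$$
N(\hat U_\lambda-U_\lambda)=\sum_{k<N}\lambda^{-k}\tau_k,\qquad N(\hat Y_\lambda-Y_\lambda)=\sum_{k<N}\lambda^{-k}(Ce_k+\nu_k).
$$
Insert $e_k=A^ke_0+\sum_{j<k}A^{k-1-j}\omega_j$. Since $\sum_k\|A^k\|<\infty$, each right-hand side is a linear combination of $e_0$ and the noise vectors at times below $N$, with uniformly bounded coefficients.

The term in $e_0$ is $O(1)$. The real and imaginary parts of each entry of the remainder are centred Gaussian with variance at most $cN$. Each exceeds $2\sqrt{cN\log N}$ in absolute value with probability at most $2N^{-2}$. The Borel–Cantelli lemma finishes the proof. ∎

## Appendix B. Proof of Lemma 3

We use Birkhoff's ergodic theorem in the following form: if $f$ is an integrable function of a two-sided i.i.d. sequence, then the averages of its shifts converge almost surely to $\mathbb Ef$.

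Extend the noises to negative times, and put
$$
e_k^\circ=\sum_{j\ge0}A^j\omega_{k-1-j},\qquad r_k^\circ=Ce_k^\circ+\nu_k .
$$
The ergodic theorem gives $N^{-1}\sum_{k<N}r_{k+\ell}^\circ(r_k^\circ)^\top\to R_\ell$ for every $\ell$. Also,
$$
\hat r_k-r_k^\circ=CA^k(e_0-e_0^\circ)-\sum_{\lambda^T=1}(\hat Y_\lambda-Y_\lambda)\lambda^k ,
$$
so $N^{-1}\sum_{k<N}\|\hat r_k-r_k^\circ\|^2\to0$ by Lemma 1. The Cauchy–Schwarz inequality then gives $\hat R_\ell\to R_\ell$. The same argument applied to $\tau_k$ gives $\hat\Sigma_\tau\to\Sigma_\tau$.

In the FFT version, the $\ell$ additional terms have total norm at most
$$
\Big(\sum_{k<\ell}\|\hat r_k\|^2\Big)^{1/2}\Big(\sum_{k<N}\|\hat r_k\|^2\Big)^{1/2}=O(\sqrt N),
$$
so they do not change the limit. In both versions, Cauchy–Schwarz gives
$$
\|\hat R_\ell\|_F\le\frac N{N-\ell}\operatorname{tr}\hat R_0\le(\ell+1)\operatorname{tr}\hat R_0 . \qquad ∎
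$$

For deterministic $x_0$ these limits also hold in mean square, the mode considered in [1, Lemma 4]. The residual sequence is an orthogonal projection of $(r_k)_{k<N}$, so $\operatorname{tr}\hat R_0\le N^{-1}\sum_{k<N}\|r_k\|^2$. The right-hand side is bounded in $L^4$, which makes $\|\hat R_\ell\|_F^2$ uniformly integrable. The same applies to $\hat\Sigma_\tau$.
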